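# LANDSCAPE-PRESERVING CONSTRAINTS IN AVERAGE REWARD POMDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask what happens to local search when the memoryless policies of a partially observable Markov decision process (POMDP) are restricted by constraints that retain an optimal policy. We show that the task-agnostic constraints of Montúfar, Rauh and Ay can create suboptimal local maxima, even when the average reward is concave. Admitting one additional nonzero entry in the entire policy repairs this for every POMDP: the peaks of the reward, the barriers between them, and their reachability by ascent are then those of the unconstrained problem. More generally, $k$ additional entries preserve the homotopy groups of every superlevel set in degrees below $k$. For deterministic observation models, and for almost all observation models with independent columns, we prove that no tighter support constraints give the same guarantee.

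**Keywords:** Partial observability, memoryless policy, support constraints, local optima, superlevel sets

## 1 INTRODUCTION

Optimal memoryless policies in POMDPs may have to randomize (Singh et al., 1994), and a series of works has bounded how much (Montúfar et al., 2015; Montúfar & Rauh, 2017; Montúfar et al., 2019). The last of these gives a system of inequalities on the support of a policy that depends only on the observation model. It proposes them as a prior for learning, because they never exclude all optimal policies.

A learner that improves its policy gradually needs more than the presence of an optimum. It also needs a way to get there, and the constraints may remove the way while keeping the destination. We therefore ask which constraints can be imposed, without knowing the rewards or the transitions, so that they add no obstacles to the optimization. The answer is that the known inequalities must be relaxed, and that one extra nonzero entry suffices, whatever the numbers of states, observations and actions.

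## 2 DEFINITIONS

A POMDP $(W,S,A,\alpha,\beta,R)$ consists of finite sets of world states, observations and actions, a transition kernel $\alpha\colon W\times A\to\Delta_W$, an observation model $\beta\colon W\to\Delta_S$, and a reward $R\colon W\times A\to\mathbb R$. A *policy* is a kernel $\pi\colon S\to\Delta_A$, and $\Delta_{S,A}$ is the polytope of policies. The world policy of $\pi$ is $\xi(a|w)=\sum_s\beta(s|w)\pi(a|s)$. We assume that every policy makes the chain on $W$ irreducible and aperiodic. The stationary distribution $p^\pi$ is then positive, and it is a continuous rational function of $\pi$. The average reward is

$$\mathcal R(\pi)=\sum_{w,a}p^\pi(w)\,\xi(a|w)\,R(w,a).$$

Normalized discounted rewards with a positive initial distribution $\mu$ are included, by passing to the kernel $\gamma\alpha+(1-\gamma)\mu$.

The *columns* of $\beta$ are the vectors $\beta(s|\cdot)$. We write $W_s=\operatorname{supp}\beta(s|\cdot)$, assumed nonempty, and $W_{S'}=\bigcup_{s\in S'}W_s$. "Almost every $\beta$" refers to Lebesgue measure on the kernels with any prescribed sets $W_s$. A deterministic $\beta$ is the only kernel with its sets $W_s$, so it is never exceptional.

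A face of $\Delta_{S,A}$ has the form $F=\prod_s\Delta_{A_s}$ with $\emptyset\ne A_s\subseteq A$. We write $d_s=|A_s|-1$, and $F^\circ$ and $\partial F$ for the relative interior and boundary. A *support model* is a union of closed faces.

Let $X_c=\{\pi:\mathcal R(\pi)\ge c\}$ and $L_c=\{\pi:\mathcal R(\pi)=c\}$. A continuous path is *ascending* if $\mathcal R$ does not decrease along it. A *peak* of $\mathcal M\subseteq\Delta_{S,A}$ is a component of some $X_c\cap\mathcal M$ on which $\mathcal R=c$. Strict local maximizers are one-point peaks.

A map is *$k$-connected* if it is surjective on path components and, at all base points, bijective on homotopy in degrees below $k$ and surjective in degree $k$. A space is *$(k-1)$-connected* if it is nonempty and has trivial homotopy in degrees below $k$.

We use standard facts about semialgebraic sets (Bochnak et al., 1998). They have finitely many components, all path connected. Finitely many compact ones can be triangulated together. Bounded semialgebraic curves have limits at their ends.

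## 3 CONSTRAINTS THAT PRESERVE THE LANDSCAPE

Our starting point is the following result.

**Theorem 1** (Montúfar et al. 2019, Theorem 2). *Every POMDP has an optimal policy in the set $\mathcal M_0$ of policies that satisfy*

$$\sum_{s\in S'}\big(|\operatorname{supp}\pi(\cdot|s)|-1\big)\le |W_{S'}|-1\qquad\text{for all nonempty }S'\subseteq S.\tag{1}$$

For almost every observation model, these constraints can trap a learner as soon as they exclude any policy at all.

**Theorem 2** (Traps). *For almost every $\beta$ with $\mathcal M_0\neq\Delta_{S,A}$, the following holds. Let $\pi_0$ lie in the relative interior of a maximal face of $\mathcal M_0$. There are $\alpha>0$ and $R$ such that $\mathcal R$ is concave on $\Delta_{S,A}$, and $\pi_0$ is a strict local maximizer on $\mathcal M_0$ that is not optimal.*

Appendix A shows that such traps can be numerous and arbitrarily bad. We remove them as follows.

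**Definition 3** (Excess). The *excess* $\nu(\pi)$ is the least number of entries that must be deleted from the support of $\pi$, keeping at least one for each observation, so that (1) holds. Let $\mathcal M_k=\{\pi:\nu(\pi)\le k\}$. For a face $F$, let $\nu(F)$ be the excess on $F^\circ$.

The set $\mathcal M_k$ is a support model. It depends on $\beta$ only through the sets $W_s$, and it has dimension at most $|W|-1+k$.

**Theorem 4** (One additional entry). *Consider any POMDP and any support model $\mathcal M\supseteq\mathcal M_1$.*

*(a) For every $c$, each component of $X_c$ contains exactly one component of $X_c\cap\mathcal M$. The peaks of $\mathcal M$ are exactly the intersections of $\mathcal M$ with the peaks of $\Delta_{S,A}$.*

*(b) Let $\pi\in\mathcal M$, and let $\pi'\in\mathcal M_0$ be a local maximizer on $\Delta_{S,A}$. If there is an ascending path from $\pi$ to $\pi'$ in $\Delta_{S,A}$, then there is one in $\mathcal M$. If $|W_s|\ge2$ for all $s$, this holds for arbitrary $\pi'\in\mathcal M$.*

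By (a), the reward that must temporarily be given up to travel between two policies of $\mathcal M$ is the same with and without the constraints. Every peak of $\Delta_{S,A}$ meets $\mathcal M_0$ (Lemma 11), so (b) covers all peaks. Part (a) and Theorem 1 are the first two steps of a hierarchy.

**Definition 5** (Faithful sets). Fix $W,S,A,\beta$. A set $\mathcal M\subseteq\Delta_{S,A}$ is *$k$-faithful* if the inclusion $X_c\cap\mathcal M\to X_c$ is $k$-connected for all $\alpha$, $R$ and $c$.

**Theorem 6** (Sufficiency). *The set $\mathcal M_k$ is $k$-faithful for every $\beta$ and $k\ge0$.*

*More generally, let $\mathcal R_1,\dots,\mathcal R_m$ be the average rewards of $m\ge0$ further reward functions. Let $C\subseteq\mathbb R^m$ be closed and semialgebraic, and let $X=\{\pi\in X_c:(\mathcal R_1(\pi),\dots,\mathcal R_m(\pi))\in C\}$. Then $X\cap\mathcal M\to X$ is $k$-connected for every support model $\mathcal M\supseteq\mathcal M_{k+m}$.*

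In particular, a feasible POMDP with $m$ average cost constraints has an optimal policy in $\mathcal M_m$. For fully observed processes (MDPs), this is the bound of $m$ randomizations due to Ross (1989).

**Theorem 7** (Necessity). *Let $k\ge0$.*

*(a) If $\beta$ is deterministic, every $k$-faithful subset of $\Delta_{S,A}$ contains $\mathcal M_k$.*

*(b) For almost every $\beta$ with linearly independent columns, a support model is $k$-faithful if and only if it contains $\mathcal M_k$.*

Part (a) makes no assumption on the subset, so it applies to policy families with any parametrization.

For MDPs, $\mathcal M_k$ is the $k$-skeleton of the policy polytope. Theorems 4 and 6 then reduce to classical facts about linear functions on polytopes, including the one behind the simplex method. Connectedness of the unconstrained superlevel sets of MDPs was studied by Zeng et al. (2023).

For POMDPs, Montúfar et al. (2015) gave examples that force randomization, and Müller & Montúfar (2022) bounded the number of critical points. Dressler et al. (2024) used support bounds to prune a global search, and Anderson & Montúfar (2026) described the feasible value functions and exhibited isolated local maximizers. To our knowledge, the constrained and unconstrained landscapes have not been compared before.

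The idea that a little slack beyond an existence bound improves a landscape is familiar from low-rank semidefinite programming (Burer & Monteiro, 2005) and from neural networks (Şimşek et al., 2021). Here the unconstrained problem can have many peaks of its own, and we compare the two landscapes at every level.

## 4 CONVEX FIBRES FOR AVERAGE REWARDS

We decompose each face into pieces on which the reward is affine. Montúfar et al. (2015) obtained such pieces by fixing the policy at the ambiguous observations. Fixing the stationary distribution also gives such pieces (compare Montúfar et al., 2019, Figure 2). We combine the two by means of a partition of $W$.

**Definition 8** (Block coordinates). Fix a face $F$ and a partition $\mathcal P$ of $W$, and let $U(w)$ be the block containing $w$. An observation $s$ is *internal* if $W_s$ lies in one block $U(s)$, and *crossing* otherwise. For $\pi\in F$ and $a\in A_s$, put

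$$\lambda_U=p^\pi(U),\qquad \kappa_w=p^\pi(w)/\lambda_{U(w)},$$

$$y_{s,a}=\lambda_{U(s)}\pi(a|s)\ \ (s\text{ internal}),\qquad \tau_{s,a}=\pi(a|s)\ \ (s\text{ crossing}).$$

The map $\Phi=(\kappa,\tau)$ takes values in the affine space $Z$ given by $\sum_{w\in U}\kappa_w=1$ and $\sum_a\tau_{s,a}=1$. The map $\Psi=(\lambda,y)$ takes values in the affine space $E$ given by $\sum_U\lambda_U=1$ and $\sum_ay_{s,a}=\lambda_{U(s)}$. Counting coordinates gives

$$r:=\dim Z=|W|-|\mathcal P|+\sum_{s\text{ crossing}}d_s,\qquad \dim E=|W|-1+\dim F-r.\tag{2}$$

**Lemma 9** (Block coordinates). *The map $(\Phi,\Psi)$ is a homeomorphism from $F$ onto the set of nonnegative solutions $(z,\eta)\in Z\times E$ of $|W|-1$ polynomial equations, each affine in $\eta$ for fixed $z$. Every average reward is a polynomial of the same kind. The coordinates $\kappa,\lambda$ are positive on $F$, and $\pi\in F^\circ$ if and only if all coordinates are positive.*

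*Proof.* For $(z,\eta)\in Z\times E$, with coordinates for $a\notin A_s$ read as zero, define

$$p(w,a)=\kappa_w\Big(\sum_{s\text{ internal}}\beta(s|w)\,y_{s,a}+\lambda_{U(w)}\sum_{s\text{ crossing}}\beta(s|w)\,\tau_{s,a}\Big).$$

An internal $s$ with $\beta(s|w)>0$ has $U(s)=U(w)$, so $\sum_ap(w,a)=\kappa_w\lambda_{U(w)}$. Consider the equations

$$\sum_{w,a}p(w,a)\,\alpha(w'|w,a)=\kappa_{w'}\lambda_{U(w')},\qquad w'\in W.\tag{3}$$

Their sum is an identity, so one of them can be dropped. If $(z,\eta)$ comes from $\pi$, then $p(w,a)=p^\pi(w)\xi(a|w)$. Hence (3) holds and $\mathcal R=\sum_{w,a}p(w,a)R(w,a)$.

Conversely, take a nonnegative solution. Define $\pi\in F$ by $\tau_{s,a}$ and $y_{s,a}/\lambda_{U(s)}$, choosing arbitrarily where $\lambda_{U(s)}=0$. By (3), the probability vector $(\kappa_w\lambda_{U(w)})_w$ is stationary for $\pi$. It therefore equals $p^\pi>0$. So $\kappa,\lambda>0$, no arbitrary choice occurred, and we have a continuous inverse. The last assertion follows. $\square$

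The pieces are largest when $r$ is smallest. The following result identifies that minimum.

**Proposition 10** (Lovász 1970; Lorea 1975; Frank et al. 2003). *Let $\mathcal E$ be a finite family of nonempty subsets of $W$, with repetitions allowed. Call a subfamily a hyperforest if any $i\ge1$ of its members cover at least $i+1$ points.*

*(i) The largest size of a hyperforest in $\mathcal E$ is $\min_{\mathcal P}\big(|W|-|\mathcal P|+e(\mathcal P)\big)$. Here $\mathcal P$ ranges over the partitions of $W$, and $e(\mathcal P)$ counts the members that meet more than one block.*

*(ii) One can select a pair of points from each member of a hyperforest so that the pairs are distinct and form a forest.*

Take $d_s$ copies of each $W_s$. The inequalities (1) say that this family is a hyperforest, and deleting an entry of the support removes one copy. By (i), the minimum of $r$ over all partitions is $\dim F-\nu(F)$. Unless stated otherwise, we use a partition attaining this minimum for each face.

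**Lemma 11** (Convex fibres). *Let $K\subseteq F$ be a nonempty fibre of $(\Phi,\mathcal R_1,\dots,\mathcal R_m)$. Then $\Psi$ identifies $K$ with a polytope on which $\mathcal R$ is affine. Either $K\subseteq\partial F$, or $\dim K\ge\nu(F)-m$ and $K\cap\partial F$ is the relative boundary of this polytope.*

*Consequently, from every $\pi\in F$ there is an ascending path in $F$ that ends in $\mathcal M_0$.*

*Proof.* By Lemma 9, $K$ is cut out of the nonnegative part of $E$, which is a polytope, by $|W|-1+m$ affine equations. Suppose that $K$ meets $F^\circ$. Then $\tau>0$ on $K$, and the equations have a positive solution. So $K$ has the dimension of their solution space, which by (2) is at least $\nu(F)-m$. Its relative boundary consists of the points where some $y_{s,a}$ vanishes, and these are the points of $K\cap\partial F$.

For the last claim take $m=0$. If $\pi\in F^\circ$ and $\nu(F)\ge1$, follow a line in the fibre of $\pi$, in a direction in which $\mathcal R$ does not decrease, until it reaches $\partial F$. Repeat in the smaller face until the excess is zero. $\square$

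To pass from the fibres to the whole face we use Smale's mapping theorem. We state it for semialgebraic sets, where its local connectivity hypotheses are automatic.

**Proposition 12** (Smale 1957). *A continuous semialgebraic surjection between compact semialgebraic sets is $k$-connected if all its fibres are $(k-1)$-connected.*

*Proof of Theorem 6.* Add the missing faces to $\mathcal M$ one at a time, in order of increasing dimension. Each step attaches $X\cap F$ along $X\cap\partial F$, for a face with $\nu(F)\ge k+m+1$. It suffices to show that $X\cap\partial F\to X\cap F$ is $k$-connected. Indeed, each step then amounts, up to homotopy, to attaching cells of dimension greater than $k$.

Let $f=(\Phi,\mathcal R_1,\dots,\mathcal R_m)$ and $B=f(X\cap F)$. The fibres of $f\colon X\cap F\to B$ are nonempty sets $K\cap X_c$, with $K$ as in Lemma 11. They are polytopes, so this map is a weak homotopy equivalence by Proposition 12.

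The corresponding fibre of $f\colon X\cap\partial F\to B$ is $K\cap\partial F\cap X_c$. If $K\subseteq\partial F$, it is the same polytope. Otherwise $\dim K\ge k+1$, and there are three cases.

- If $c\le\min_K\mathcal R$, it is the whole boundary of $K$, a sphere of dimension at least $k$.
- If $\min_K\mathcal R<c<\max_K\mathcal R$, radial projection from an interior point of reward $c$ identifies it with a closed hemisphere.
- If $\min_K\mathcal R<c=\max_K\mathcal R$, it is a nonempty face of $K$.

In all cases the fibre is $(k-1)$-connected. Hence $f\colon X\cap\partial F\to B$ is $k$-connected, and so is the inclusion. $\square$

*Proof of Theorem 4(a).* The first assertion follows from Theorem 6 with $k=1$ and $m=0$. Let $D$ be a component of $X_c$. If $D$ contains a policy of reward greater than $c$, then so does $D\cap\mathcal M_0$, by Lemma 11. Thus $D$ is a peak if and only if $D\cap\mathcal M$ is. $\square$

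## 5 ASCENDING PATHS

Ascending paths are governed by the level sets $L_c$. Theorem 6 treats $\mathcal R=c$ as a side constraint, and so it preserves the components of $L_c$ only with two additional entries. We now save the second entry.

Write $\Delta_{S,A}=\Sigma\times\Theta$, where $\Sigma$ collects the observations with $|W_s|=1$ and $\Theta$ the others. Then $\mathcal M_0=\operatorname{vert}(\Sigma)\times\Theta_0$, where $\Theta_0$ is a union of faces of $\Theta$. It contains all edges of $\Theta$, so it is connected.

Lemma 9, applied with the partition into singletons, gives the following fact.

(∗) For every $\theta\in\Theta$, the set $\Sigma\times\{\theta\}$ is homeomorphic to a polytope on which $\mathcal R$ is affine, and faces correspond to faces.

Define

$$c_-=\max_{\theta\in\Theta_0}\min_{\sigma\in\Sigma}\mathcal R(\sigma,\theta),\qquad c_+=\min_{\theta\in\Theta_0}\max_{\sigma\in\Sigma}\mathcal R(\sigma,\theta),$$

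and let $I=\{c:c_-<c<c_+\}$. If all $|W_s|\ge2$, then $\Sigma$ is a point and $I$ is empty.

**Lemma 13** (Level sets). *Let $\mathcal M\supseteq\mathcal M_1$ be a support model and let $c\notin I$. Then $L_c\cap\mathcal M\to L_c$ is bijective on components.*

*Proof.* As before, it suffices to consider adding one face $F$ with $F\cap\mathcal M=\partial F$ and $\nu(F)\ge2$. By Lemma 11, every nonempty fibre $K$ of $\Phi$ in $L_c\cap F$ is connected and meets $\partial F$. So no component is created.

We claim that $K\cap\partial F$ lies in a single component of $L_c\cap\mathcal M$. Given the claim, the compact sets $\Phi(Y\cap F)$ are disjoint for distinct components $Y$ of $L_c\cap\mathcal M$. Their preimages partition $L_c\cap F$ into closed sets, so no components are merged.

The claim is clear if $K\subseteq\partial F$ or $\dim K\ge2$, since then $K\cap\partial F$ is connected. In the remaining case, $\nu(F)=2$ and $K$ is a segment meeting $F^\circ$. We must join its two ends.

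*Case $r\ge1$.* Here $\dim E=|W|+1$. Let $\Omega\subseteq Z$ be the set of $z$ whose fibre in $L_c\cap F$ is a segment meeting $F^\circ$. Equivalently, $z$ is positive, and the $|W|$ affine equations given by Lemma 9 and $\mathcal R=c$ have full rank and a positive solution. So $\Omega$ is open and bounded.

Since $r\ge1$, there is a straight path $z(t)$ that starts at $\Phi(K)$, stays in $\Omega$ for $t<1$, and has $z(1)\notin\Omega$. For $t<1$ the solution line varies continuously and meets the interior of the nonnegative part of $E$. The two ends of the fibre therefore trace continuous semialgebraic curves in $L_c\cap\partial F$. As $t\to1$, they converge to points in the fibre over $z(1)$. That fibre is not a segment meeting $F^\circ$, so its intersection with $\partial F$ is connected. This joins the two ends.

*Case $r=0$.* By (2), $F=G\times\{\theta\}$ for a two-dimensional face $G$ of $\Sigma$ and a vertex $\theta$ of $\Theta$. Since $K$ is a segment meeting $F^\circ$,

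$$\min_G\mathcal R(\cdot,\theta)<c<\max_G\mathcal R(\cdot,\theta).\tag{4}$$

As $c\notin I$, condition (4) fails at some point of $\Theta_0$. Move $\theta$ towards that point along a piecewise linear path in $\Theta_0$, and stop when (4) first fails.

Until then, (∗) shows that $\mathcal R-c$ has exactly two zeros on $\partial G\times\{\theta\}$, with a sign change at each. These zeros trace continuous semialgebraic curves. At the stopping time, the level set in the polygon $G\times\{\theta\}$ is a face of the polygon, possibly all of it. Its intersection with the boundary is connected and contains the limits of both curves. All of this takes place in $\partial G\times\Theta_0\subseteq\mathcal M_1$. $\square$

**Lemma 14** (Lifting ascending paths). *Let $\mathcal M$ be a support model, and let $\gamma$ be an ascending path in $\Delta_{S,A}$ from $\pi\in\mathcal M$ to $\pi'\in\mathcal M$. Suppose that $L_c\cap\mathcal M\to L_c$ is bijective on components for all $c\in[\mathcal R(\pi),\mathcal R(\pi')]$. Then there is an ascending path from $\pi$ to $\pi'$ in $\mathcal M$.*

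*Proof.* Hardt's triviality theorem (Bochnak et al., 1998, Theorem 9.3.2) gives levels $\mathcal R(\pi)=c_0<\dots<c_N=\mathcal R(\pi')$ with the following property. Over each interval $J=(c_i,c_{i+1})$, the pair $(\mathcal R^{-1}(J),\mathcal R^{-1}(J)\cap\mathcal M)$ is semialgebraically a product of $J$ with a fixed pair, and $\mathcal R$ is the projection to $J$.

The part of $\gamma$ over $J$ lies in one component $D\cong J\times D_0$. By hypothesis $D_0$ meets $\mathcal M$. So $D\cap\mathcal M$ contains a semialgebraic curve parametrized by the reward, and this curve extends continuously to $[c_i,c_{i+1}]$.

The set $\overline D\cap L_{c_i}$ is a nested intersection of compact connected sets, so it is connected. It contains the lower end of the curve and a point of $\gamma$. The same holds for the upper end at $c_{i+1}$.

Since $\gamma$ is ascending, it meets only one component of each $L_{c_i}$. By hypothesis, we can therefore join consecutive curves, as well as $\pi$ and $\pi'$, by paths within the sets $L_{c_i}\cap\mathcal M$. $\square$

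*Proof of Theorem 4(b).* If $I$ is empty or $\mathcal R(\pi)\ge c_+$, apply Lemmas 13 and 14. This also proves the last sentence of the theorem.

Suppose now that $c_-<c_+$ and $\mathcal R(\pi)<c_+$. Write $\pi'=(\sigma',\theta')$, with $\theta'\in\Theta_0$. By (∗), the local maximizer $\sigma'$ of $\mathcal R(\cdot,\theta')$ is a global one, so $\mathcal R(\pi')\ge c_+$.

Ascend from $\pi$ to some $(\sigma,\theta)\in\mathcal M_0$ by Lemma 11. By (∗), we can continue along edges of $\Sigma\times\{\theta\}$ up to the maximum of $\mathcal R(\cdot,\theta)$, which is at least $c_+$. This path lies in $\mathcal M$. Stop it at a point $\pi_1\in L_{c_+}$.

We show that $L_{c_+}$ is connected. The compact set $X_{c_+}\cap(\Sigma\times\Theta_0)$ projects onto $\Theta_0$ with nonempty connected fibres, so it is connected. By Lemma 11 it meets every component of $X_{c_+}$. Hence $X_{c_+}$ is connected. The same argument for $-R$, using $c_+>c_-$, shows that $\{\mathcal R\le c_+\}$ is connected. The union of these two sets is contractible, so the Mayer–Vietoris sequence shows that their intersection $L_{c_+}$ is connected.

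We can thus go from $\pi_1$ within $L_{c_+}$ to the given ascending path, and follow that path to $\pi'$. The resulting ascending path avoids the levels in $I$. Lemmas 13 and 14 replace it by one in $\mathcal M$. $\square$

## 6 CONCAVE AVERAGE REWARDS

Theorems 2 and 7 both use a task in which the agent stays in a state until it succeeds. Related examples appear in Singh et al. (1994) and Ghosh et al. (2021).

Fix a policy $\pi_0$ with world policy $\xi_0$, and a vector $q\in\mathbb R^{W\times A}$. Put

$$u_w(\pi)=\sum_a\big(\xi(a|w)-\xi_0(a|w)\big)q(w,a),\qquad g(s,a)=\sum_w\beta(s|w)q(w,a),$$

$$\ell(\pi)=\sum_wu_w(\pi)=\sum_{s,a}\big(\pi(a|s)-\pi_0(a|s)\big)g(s,a).$$

**Lemma 15** (Harmonic means). *There are $\alpha>0$ and $R$ such that $\mathcal R$ is concave, $\mathcal R(\pi_0)=\frac12$, and the derivative of $\mathcal R$ at $\pi_0$ is a positive multiple of that of $\ell$. Moreover, $\ell(\pi)\le0$ implies $\mathcal R(\pi)\le\frac12$, with equality if and only if $u(\pi)=0$.*

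*Proof.* Choose $\epsilon>0$ so small that

$$R(w,a)=\tfrac12+\epsilon\Big(q(w,a)-\sum_{a'}\xi_0(a'|w)q(w,a')\Big)$$

lies in $(0,1)$, and let

$$\alpha(w'|w,a)=(1-R(w,a))\,\mathbf 1[w'=w]+R(w,a)/|W|.\tag{5}$$

The success probability in state $w$ is $x_w=\sum_a\xi(a|w)R(w,a)=\frac12+\epsilon u_w$. Stationarity says that $p^\pi(w)x_w$ does not depend on $w$. Hence $\mathcal R=|W|/\sum_wx_w^{-1}$. The harmonic mean is concave and is at most the arithmetic mean $\frac12+\epsilon\ell/|W|$. The two means agree exactly when all $x_w$ are equal, and there they have the same derivative. $\square$

Call $q$ *adapted* to a face $F_0=\prod_s\Delta_{A_s}$ if each $g(s,\cdot)$ is constant on $A_s$. The adapted vectors form a linear space. If $q$ is adapted and $\pi_0\in F_0$, then $\ell=0$ on $F_0$.

**Lemma 16** (Generic observation models). *For almost every $\beta$ and every face $F_0$ of $\mathcal M_0$, the vectors $q$ for which $u$ is injective on $F_0$ are dense among the adapted vectors.*

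*Proof.* Injectivity means that some maximal minor of the linear part of $u$ is nonzero. So it suffices to find one such adapted $q$.

We first find sets $U_s\subseteq W_s$ of size $d_s+1$ such that the spaces $V_s$ of zero-sum vectors supported on $U_s$ form a direct sum (compare Postnikov, 2009). Proposition 10(ii) gives a forest with $d_s$ edges labelled $s$ inside each $W_s$. Remove the edges labelled $s$. Then $W_s$ meets at least $d_s+1$ components of what remains. Let $U_s$ consist of one point of $W_s$ from each of $d_s+1$ such components, and insert a star on $U_s$. Doing this for each $s$ in turn keeps the graph a forest, which gives the direct sum.

Fix $a_s\in A_s$. Choose $q$ so that, for every $s$, all maximal minors of the $d_s\times(d_s+1)$ matrix

$$\big(q(w,a)-q(w,a_s)\big)_{a\in A_s\setminus\{a_s\},\ w\in U_s}$$

are nonzero. Let $b_s$ be a nonzero kernel vector, extended by zero to $W$. It has no zero entry on $U_s$.

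Use the real matrix $b$ with columns $b_s$ in place of $\beta$. Then $q$ is adapted. The linear part of $u$ sends the direction $e_{s,a}-e_{s,a_s}$ to the vector $\big(b_s(w)(q(w,a)-q(w,a_s))\big)_w$. For fixed $s$ these vectors form a basis of $V_s$, so $u$ is injective on $F_0$.

The equations of adaptedness have coefficient vectors $b_s\otimes(e_a-e_{a_s})$. These are independent, because the independent vectors just listed are their images under one linear map. Now let $b'$ range over the real matrices whose columns are supported in the sets $W_s$. The orthogonal projection of $q$ onto the vectors adapted for $b'$ is given by a rational function of $b'$ that is defined at $b$. With this choice of adapted vector, some maximal minor of $u$ is a rational function of $b'$ that is nonzero at $b$. It is therefore nonzero for almost every $b'$.

Finally, multiplying a row of $b'$ by a positive number and dividing the corresponding row of $q$ by it changes neither $g$ nor $u$. So the conclusion holds for almost every stochastic $\beta$. $\square$

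*Proof of Theorem 2.* Let $\pi_0\in F_0^\circ$, with $F_0$ maximal in $\mathcal M_0$. Add one entry $(s,a)$ to the support to obtain a face $F$. Let $S^*$ be the set of observations with $d_{s'}\ge1$ in $F$. For nonempty $S'\subseteq S^*$, the inequalities (1) for $F_0$ give

$$|S'|\le\sum_{s'\in S'}d_{s'}\le|W_{S'}|.$$

By Hall's theorem, the columns indexed by $S^*$ are independent for almost every $\beta$. We can thus choose $q$ with $g=0$ on $S^*\times A$, except that $g(s,a)=1$. This $q$ is adapted to $F_0$.

By Lemma 16, a small adapted perturbation makes $u$ injective on $F_0$, while $\ell$ still increases when mass is moved to $(s,a)$. In the POMDP of Lemma 15, $\pi_0$ is then the unique maximizer on $F_0$, and it is not optimal. Since $F_0$ is maximal, $F_0^\circ$ is open in $\mathcal M_0$. $\square$

*Proof of Theorem 7.* Sufficiency in (b) is Theorem 6. For necessity in both parts, suppose that $\mathcal M$ is $k$-faithful and does not contain $\mathcal M_k$. Let $F=\prod_s\Delta_{A_s}$ be a minimal face of $\mathcal M_k$ that is not contained in $\mathcal M$. Then $\partial F\subseteq\mathcal M$ and $j:=\nu(F)\le k$. In the POMDPs of Lemma 15 the sets $X_c$ are convex, so $X_c\cap\mathcal M$ is $(j-1)$-connected whenever $X_c\neq\emptyset$.

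(a) Choose $\pi_0\in F^\circ\setminus\mathcal M$. The sets $W_s$ are disjoint, so $j=\sum_s\max(|A_s|-|W_s|,0)$. On each $W_s$, choose zero-sum vectors $q(\cdot,a)$, $a\in A_s$, whose affine span has dimension $\min(|A_s|,|W_s|)-1$. Put $q=-1$ on $W_s\times(A\setminus A_s)$.

Then $\ell\le0$, with equality exactly on $F$, and $u$ has rank $\dim F-j$ on $F$. By Lemma 15, the set of optimal policies is the polytope $P=\{\pi\in F:u(\pi)=0\}$. It has dimension $j$, it contains $\pi_0$ in its relative interior, and its boundary lies in $\partial F\subseteq\mathcal M$.

If $j=0$, then $P\cap\mathcal M$ is empty. If $j\ge1$, radial projection from $\pi_0$ retracts $P\cap\mathcal M$ onto a $(j-1)$-sphere. Both conclusions contradict $(j-1)$-connectedness.

(b) Delete $j$ entries from the support of $F$ to obtain a face $F_0$ of $\mathcal M_0$, and take $\pi_0\in F_0^\circ$. Let $v(\pi)\in\mathbb R^j_{\ge0}$ be the values of $\pi$ at the deleted entries.

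The columns of $\beta$ are independent, so we can choose $q$ with $g=0$ on the entries of $F_0$, $g=1$ on the deleted entries, and $g=-1$ elsewhere. Perturb $q$ slightly using Lemma 16, and apply Lemma 15. On the face $\{v=0\}$ we have $\ell\le0$, with equality exactly on $F_0$. Hence

$$v(\pi)=0,\quad\pi\ne\pi_0\quad\Longrightarrow\quad\mathcal R(\pi)<\tfrac12.\tag{6}$$

If $j=0$, the unique optimal policy $\pi_0$ lies outside $\mathcal M$, a contradiction.

Let $j\ge1$. Put $Y=X_{1/2}\cap\mathcal M$ and $Y'=\{\mathcal R>\frac12\}\cap\mathcal M$. The maximum of $\mathcal R$ exceeds $\frac12$, and each compact subset of $Y'$ lies in some $X_c\cap\mathcal M$ with $c>\frac12$. So both $Y$ and $Y'$ are $(j-1)$-connected, and $H_{j-1}(Y,Y')=0$.

Let $B\cong\mathbb R^{j-1}$ be the boundary of the orthant $\mathbb R^j_{\ge0}$. For small $t\in B$, modify $\pi_0$ by moving mass $t_i$ to the $i$-th deleted entry, taking it from a fixed entry of $F_0$ at the same observation. These policies form a set $D\subseteq\partial F$, which $v$ maps homeomorphically onto a neighbourhood of $0$ in $B$. The derivative of $\mathcal R$ is positive in each of the $j$ directions. For small enough $D$ we therefore have $D\subseteq Y$ and $D\setminus\pi_0\subseteq Y'$.

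Let $N$ be the open neighbourhood of $\pi_0$ in $Y$ on which all entries of $F_0$ are positive. Since the support model $\mathcal M$ does not contain $F$, we have $v(N)\subseteq B$. By (6), $v$ vanishes on $N$ only at $\pi_0$. Inclusions, excision and $v$ give maps

$$H_{j-1}(D,D\setminus\pi_0)\to H_{j-1}(Y,Y')\to H_{j-1}(Y,Y\setminus\pi_0)\cong H_{j-1}(N,N\setminus\pi_0)\to H_{j-1}(B,B\setminus0)\cong\mathbb Z.$$

The composite is induced by $v|_D$, so it is an isomorphism. It also factors through the zero group, a contradiction. $\square$

## 7 DISCUSSION

The inequalities (1) are the lowest level of a hierarchy of task-agnostic constraints. Level zero retains an optimal policy. Level one retains the peaks, the barriers and the reachability of peaks by ascent, on a set of dimension at most $|W|$. Each further entry preserves one more degree of the topology of the superlevel sets.

The local optima of the unconstrained problem remain. The results do not bound the lengths of ascending paths, nor do they predict which peak a particular gradient method selects. The condition on $\pi'$ in Theorem 4(b) cannot be dropped in general. For an MDP with $\mathcal R=x+2y$ on the unit square, the diagonal from $(1,0)$ to $(0,1)$ ascends, but no boundary path between these points does.

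Sufficiency holds for every observation model, whereas we have proved minimality only in the cases of Theorem 7. Dependent columns can allow smaller sets. For example, with a single world state the constant deterministic policies are already $0$-faithful. We leave open the description of the minimal $k$-faithful support models for dependent columns and $k\ge1$.

## A ILLUSTRATION

Take two world states, one observation, and actions $a_1,\dots,a_N,b_1,\dots,b_N$. Policies in $\mathcal M_0$ use at most two actions, and policies in $\mathcal M_1$ use at most three. Let $0<\delta\le\frac14$, $t_1=1$, and $t_i=\delta$ for $i\ge2$. Use the transitions (5) with rewards

$$R(\cdot,a_i)=(t_i,\delta^2),\qquad R(\cdot,b_j)=(\delta^2,t_j).$$

The average reward is the harmonic mean of the two success probabilities. It is concave, and its maximum $(1+\delta^2)/2$ is attained by mixing $a_1$ and $b_1$ equally.

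On the edge from $a_i$ to $b_j$, the reward is strictly concave. It is below $2\delta^2$ at both ends and above $\delta/2$ at the midpoint. So each of these $N^2$ edges contains a strict local maximizer on $\mathcal M_0$. For $(i,j)\ne(1,1)$, one success probability is at most $\delta$ along the whole edge. This gives $N^2-1$ traps with reward below $2\delta$, while the optimum exceeds $\frac12$.

In $\mathcal M_1$, each trap is left by moving the mass of $a_i$ to $a_1$, then moving the mass of $b_j$ to $b_1$, and finally balancing the two. This path ascends and never uses more than three actions.
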